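# On the Secrecy of the Cognitive Interference Channel with Non-Gaussian Partial Channel States in Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the additive cognitive interference channel with Gaussian noise and two independent i.i.d. states of arbitrary laws. One state is known at the cognitive transmitter and the other at the cognitive receiver. The primary encoder is deterministic. We ask for which state laws a cross gain $a>1$ leaves the cognitive message with no secrecy at the primary receiver. With a stochastic cognitive encoder, this happens if and only if the transmitter's state is constant and the receiver's state is Gaussian with variance at most $a^2-1$. As a consequence, an additive noise channel is less noisy than a Gaussian channel only if it is itself Gaussian. When the transmitter's state is constant and the receiver's state is sub-Gaussian but not Gaussian, the secrecy capacity under an average power constraint is $\exp(-(E^\star+o(1))a^2)$ as $a\to\infty$. We determine $E^\star$ exactly from the complex zeros of the state's moment generating function. With a deterministic cognitive encoder and a constant transmitter state, secrecy vanishes at large gains if and only if the receiver's state is sub-Gaussian.

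## 1. Introduction

In the Cognitive Interference Channel (CIC), two transmitter-receiver pairs share a medium, and the cognitive transmitter knows the primary message [2]. Its own message may have to be hidden from the primary receiver. This is a wiretap problem in the sense of Wyner [3]. Csiszár and Körner [4] showed that a wiretap channel has zero secrecy capacity exactly when the eavesdropper's channel is *less noisy* [5] than the legitimate one. In the Gaussian CIC without states, secrecy disappears as soon as the normalized cross gain satisfies $|a|\ge1$ [6].

A state known at the transmitter can be precoded against [7], and it can also increase the secrecy rate [8, 9]. Bafghi, Seyfe, Mirmohseni and Aref [1] introduced the CIC with Partial Channel State Information (CIC-PCSI). There, a state $S_1$ is known at the cognitive transmitter and a state $S_2$ at the cognitive receiver. In their Gaussian example the states represent two interfering signals. They assert, by a degradedness argument, that no secrecy is possible for $a>1$. That argument does not account for the states. Moreover, an interfering signal is often drawn from a constellation, so its law need not be Gaussian.

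In this paper we let the two states have arbitrary laws, and ask *for which states strong interference removes secrecy, and how much secrecy is left otherwise*. One might expect a weak, bounded $S_2$ merely to shift the threshold on $a$. This is true for a deterministic encoder and false for a stochastic one. For $a>1$ and a deterministic primary encoder, we prove the following.

1. With a stochastic cognitive encoder, secrecy is impossible if and only if $S_1$ is constant and $S_2$ is Gaussian with variance at most $a^2-1$ (Theorem 6).
2. If $S_1$ is constant and $S_2$ is sub-Gaussian but not Gaussian, the secrecy capacity decays as $\exp(-(E^\star+o(1))a^2)$ (Theorem 5). Here $E^\star$ is the least value of $e(\zeta)$ over the complex zeros $\zeta$ of $\mathbb Ee^{sS_2}$, where
$$e(\zeta)=\begin{cases}\big(\sqrt2\,|\zeta|+|\operatorname{Re}\zeta|\big)^2,&\operatorname{Re}\zeta\ne0,\\[2pt] \big(1+\tfrac1m\big)|\zeta|^2,&\operatorname{Re}\zeta=0\text{ and }\zeta\text{ has multiplicity }m.\end{cases}\tag{1}$$
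3. With a deterministic cognitive encoder and constant $S_1$, a finite threshold on $a$ exists if and only if $S_2$ is sub-Gaussian. We locate it within a factor of two (Theorem 2).

The closest earlier results are of three kinds. First, degradation between additive noise channels amounts to convolution of the noises. Cramér's theorem [10] therefore shows that only a Gaussian additive channel can be degraded to a Gaussian one (see [11]). Corollary 1 reaches the same conclusion from the weaker less noisy order. Second, van Dijk [12] and Makur and Polyanskiy [13] characterized that order by concavity and by $\chi^2$-divergence, and [13] studies additive noise on finite groups. We use their $\chi^2$ viewpoint. Third, positive secrecy against a stronger eavesdropper is known under fading [14] and with quantized outputs [15]. Our channel has neither feature. To our knowledge, neither the classification nor the exponent was known.

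Section 2 gives the model and the basic coding schemes. Sections 3 and 4 treat deterministic and stochastic encoders, respectively, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Channel Model and Preliminaries

### 2.1. The Notation

Logarithms are natural, and $\phi_v$ is the $\mathcal N(0,v)$ density. A constant counts as a Gaussian variable of variance zero. A variable $S$ is *sub-Gaussian* if $\mathbb Ee^{cS^2}<\infty$ for some $c>0$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $a$.

### 2.2. Channel Model

As in [1], the outputs are
$$\begin{aligned}Y_1&=X_1+aX_2+S_1+S_2+Z_1,\\ Y_2&=bX_1+X_2+S_1+S_2+Z_2.\end{aligned}\tag{2}$$
The sequences $S_1^n,S_2^n,Z_1^n,Z_2^n$ are i.i.d., and independent of each other and of the messages. The noises $Z_1,Z_2$ are standard Gaussian. The states have arbitrary laws on $\mathbb R$. Throughout, $a>1$ and $b$ is any real number. The power constraints are $\frac1n\sum_i\mathbb EX_{t,i}^2\le P_t$ for $t=1,2$, with $P_2>0$.

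### 2.3. Definitions

The messages $W_1,W_2$ are independent, and $W_t$ is uniform on $\lceil e^{nR_t}\rceil$ values. The primary codeword is a function of $W_1$. A *deterministic* cognitive encoder is a function of $(W_1,W_2,S_1^n)$. A *stochastic* one may also use private randomness. Receiver 1 decodes $W_1$ from $Y_1^n$, and receiver 2 decodes $W_2$ from $(Y_2^n,S_2^n)$.

**Definition 1.** A triple $(R_1,R_2,R_e)$ is achievable if some sequence of codes has vanishing error probabilities and $R_e\le\liminf_n\frac1nH(W_2|Y_1^n)$.

**Definition 2.** $C_{\rm d}(a)$ and $C_{\rm s}(a)$ are the suprema of $R_e$ over achievable triples, with deterministic and stochastic cognitive encoders, respectively.

Clearly $C_{\rm d}(a)\le C_{\rm s}(a)$.

### 2.4. Encoding Schemes

Suppose that $S_1$ is constant. Put $X=aX_2$, $N=S_2+Z_1$ and $G=Z_2$. Removing the primary signal and the known states, and rescaling, gives the outputs
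$$Y=X+aG\quad\text{(cognitive receiver)},\qquad Z=X+N\quad\text{(primary receiver)}.\tag{3}$$
A *pair* $(V,X)$ consists of a finite-valued $V$ and a real $X$ with $\mathbb EX^2<\infty$, jointly independent of $(G,N)$. Write
$$\Delta_a(V,X)=I(V;Y)-I(V;Z).$$
The next lemma is a form of the argument of [4]. It is proved in Appendix A.

**Lemma 1.** *Let $S_1$ be constant.*

*(i) Every pair satisfies $C_{\rm s}(a)\ge\min\{1,a^2P_2/\mathbb EX^2\}\,\Delta_a(V,X)$. If $V=X$, the same bound holds for $C_{\rm d}(a)$.*

*(ii) If $\delta\ge0$ and $\Delta_a(V,X)\le\delta(1+\mathbb EX^2)$ for every pair, then $C_{\rm s}(a)\le\delta(1+a^2P_2)$.*

*(iii) If $I(X;Y)\le I(X;Z)$ for every finitely supported $X$, then $C_{\rm d}(a)=0$.*

For an input law $\mu$ and a bounded complex function $f$, let $X\sim\mu$ and define
$$\chi_Y(\mu,f)=\mathbb E\big|\mathbb E[f(X)|Y]\big|^2,\qquad\chi_Z(\mu,f)=\mathbb E\big|\mathbb E[f(X)|Z]\big|^2.$$

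**Lemma 2.** *Let $\mu$ have finite variance, $|f|\le1$ and $\int f\,d\mu=0$. Then some pair with binary $V$ and $X\sim\mu$ has $\Delta_a(V,X)\ge\frac14\chi_Y(\mu,f)-\frac12\chi_Z(\mu,f)$.*

*Proof.* Let $f_0$ be the real or the imaginary part of $f$. Take $V=\pm1$ equiprobable, and give $X$ the conditional law $(1+Vf_0)\,d\mu$. Then $\mathbb E[V|Y]=\mathbb E[f_0(X)|Y]$, and likewise for $Z$. The divergence of a sign with mean $r$ from a uniform sign lies in $[r^2/2,r^2]$. Hence $\Delta_a\ge\frac12\chi_Y(\mu,f_0)-\chi_Z(\mu,f_0)$. Average over the two choices of $f_0$. ∎

## 3. Using the Deterministic Encoder

### 3.1. The State at the Transmitter

We first settle the case of a nonconstant $S_1$. The benefit of such a state is familiar from [8, 9]. The following short scheme, which uses von Neumann's symmetry trick [16], covers every law and every gain.

**Theorem 1.** *If $S_1$ is not constant, then $C_{\rm d}(a)>0$ for every $a>1$, and $\inf_{a\ge2}C_{\rm d}(a)>0$.*

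*Proof.* Set $X_1=0$ and group the channel uses in twos. Let $S,S'$ be the values of $S_1$ in one group. Choose $L$ so that the event $\mathcal A=\{|S|\le L,\ |S'|\le L,\ S\ne S'\}$ has positive probability, and put $\varepsilon=\operatorname{sgn}(S-S')$. To send $V=\pm1$, transmit $(V\varepsilon-S/a,\,-S'/a)$ on $\mathcal A$, and $(0,0)$ otherwise.

Before $S_2$ and the noise are added, receiver 1 gets $(aV\varepsilon,0)$ on $\mathcal A$ and $(S,S')$ otherwise. Given $\mathcal A$, the sign $\varepsilon$ is uniform. So this observation is independent of $V$.

Receiver 2 removes $S_2$ and sees a vector $T$ in standard Gaussian noise. Off $\mathcal A$ we have $T=(S,S')$. On $\mathcal A$ we have $T=(rS+V\varepsilon,\,rS')$, where $r=1-1/a$. The two values of $\mathbb E[(T_1-T_2)^2\mathbf 1_{\mathcal A}\mid V]$ differ by $4r\,\mathbb E[|S-S'|\mathbf 1_{\mathcal A}]>0$. Thus the two conditional laws of $T$ differ, and they still differ after Gaussian convolution.

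The mutual information at receiver 2 is therefore positive for every $r>0$. It is lower semicontinuous in $r$, so it is bounded away from zero on $[1/2,1]$. Use an ordinary channel code for $V$ during a fraction $\min\{1,P_2/(1+L)^2\}$ of the time. The message is then independent of $Y_1^n$. ∎

### 3.2. The State at the Receiver

Let $q$ be the density of $N=S_2+Z_1$, and define
$$\rho(x)=\int\sqrt{q(z)q(z-x)}\,dz,\qquad\beta=\sup_{x\ne0}\frac{|x|}{\sqrt{8\log(1/\rho(x))}}.\tag{4}$$
For a Gaussian $S_2$ of variance $K_2$, we have $\beta=\sqrt{1+K_2}$.

**Theorem 2.** *Let $S_1$ be constant. Then $C_{\rm d}(a)>0$ for $1<a<\beta$, and $C_{\rm d}(a)=0$ for $a\ge2\beta$. Moreover, $\beta<\infty$ if and only if $S_2$ is sub-Gaussian.*

*Proof.* See Appendix B. ∎

## 4. Using the Stochastic Encoder

In Sections 4.1–4.3, $S_1$ is constant and $S_2$ is sub-Gaussian but not Gaussian. Fix $\kappa>0$ with $\mathbb Ee^{2\kappa N^2}<\infty$. For every $L\ge0$ and every real $x$,
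$$\mathbb E\big[e^{L|N|}\mathbf 1\{|N|\ge|x|\}\big]\le C_L\,e^{-\kappa x^2}.\tag{5}$$
The function
$$M(s)=\mathbb Ee^{sN}=e^{s^2/2}\,\mathbb Ee^{sS_2}$$
is entire of order at most two, and it is positive on the real axis. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $S_2$ would be Gaussian. This is the same step as in Cramér's proof [10]. With $e(\zeta)$ as in (1), we can therefore define
$$E^\star=\min_{\zeta:\,M(\zeta)=0}e(\zeta)\in(0,\infty).\tag{6}$$
The minimum is attained because the zeros are isolated and $e(\zeta)\ge|\zeta|^2$.

### 4.1. An Inner Bound

If $M(\zeta)=0$, then convolution with the law of $N$ annihilates the function $e^{-\zeta x}$. Gaussian convolution only multiplies it by a nonzero constant. We place the secret bit in the sign of a ripple of this shape on the input density. The ripple has to be cut off, and the primary receiver sees only the effect of the cutoff.

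**Theorem 3 (Inner bound).** *Let $S_2$ be sub-Gaussian, $M(\zeta)=0$ and $\theta>e(\zeta)$. For all sufficiently large $a$, some pair with binary $V$ satisfies*
$$\min\{1,a^2P_2/\mathbb EX^2\}\,\Delta_a(V,X)\ge e^{-\theta a^2}.$$

*Proof.* See Appendix C. ∎

### 4.2. Outer Bound

**Theorem 4 (Outer bound).** *Let $S_2$ be sub-Gaussian and not Gaussian, and let $0<\theta<E^\star$. There is $a_0$ such that, for all $a\ge a_0$ and all pairs,*
$$\Delta_a(V,X)\le e^{-\theta a^2}(1+\mathbb EX^2).$$

*Proof.* See Appendix D. ∎

Theorems 3 and 4, with Lemma 1(i) and (ii), give the exact exponent.

**Theorem 5 (Secrecy exponent).** *Let $S_1$ be constant, and let $S_2$ be sub-Gaussian and not Gaussian. For every fixed $P_2>0$,*
$$\lim_{a\to\infty}\frac1{a^2}\log\frac1{C_{\rm s}(a)}=E^\star.$$

### 4.3. Examples

In the first three rows below, $S_2$ has variance $K_2$. In the last row, $\ell=\log\frac{1-p}p$.

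| State $S_2$ | A minimizing zero | $E^\star$ |
|---|---|---|
| $\pm\sqrt{K_2}$, equiprobable | $i\pi/(2\sqrt{K_2})$ | $\pi^2/(2K_2)$ |
| Uniform on an interval | $i\pi/\sqrt{3K_2}$ | $2\pi^2/(3K_2)$ |
| Sum of $m$ independent equiprobable $\pm\sqrt{K_2/m}$ | $i\pi\sqrt m/(2\sqrt{K_2})$, multiplicity $m$ | $(m+1)\pi^2/(4K_2)$ |
| $A$ with probability $p$, otherwise $0$ | $(\ell+i\pi)/A$ | $\big(\sqrt{2\ell^2+2\pi^2}+\lvert\ell\rvert\big)^2/A^2$ |

**Remark 1.** The exponent does not depend on $P_1$, $P_2$ or $b$. It is also unchanged when an independent Gaussian variable is added to $S_2$. It is, however, discontinuous in the state law. Two independent antipodal interferers of amplitudes $1$ and $r$ give $E^\star=\pi^2/2$ for $0<r<1$, but $E^\star=3\pi^2/8$ for $r=1$.

### 4.4. The Zero-Secrecy Condition

We now return to arbitrary state laws, with no moment assumptions.

**Theorem 6.** *For $a>1$, $C_{\rm s}(a)=0$ if and only if $S_1$ is constant and $S_2$ is Gaussian with variance at most $a^2-1$.*

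*Proof.* Under the stated condition, $Y$ is a stochastically degraded version of $Z$. Lemma 1(ii) then applies with $\delta=0$.

Conversely, suppose $C_{\rm s}(a)=0$. Theorem 1 shows that $S_1$ is constant. Theorem 2 shows that $\beta\le a$, so $S_2$ is sub-Gaussian. If $S_2$ were not Gaussian, Theorem 3 would give some $a'>a$ and a pair with $\Delta_{a'}>0$. By data processing $\Delta_a\ge\Delta_{a'}$, which contradicts Lemma 1(i). Hence $S_2$ is Gaussian, and its variance is $\beta^2-1\le a^2-1$. ∎

**Corollary 1 (A Cramér theorem for the less noisy order).** *Let $N_0$ be any real random variable, and let $v>0$. Then $I(V;X+N_0)\ge I(V;X+\sqrt v\,G)$ for all $(V,X)$ independent of the noises if and only if $N_0$ is Gaussian with variance at most $v$.*

*Proof.* Sufficiency is data processing. For necessity, apply the hypothesis to $(V,X+Z_1)$. This gives $\Delta_a\le0$ for every pair, with $S_2=N_0$ and $a^2=1+v$. Now take $S_1=0$, and use Lemma 1(ii) and Theorem 6. ∎

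**Remark 2.** By wiretap coding [4], a stochastic encoder achieves the rates of Lemma 1(i) with $R_e=R_2$. The scheme of Theorem 1 also has $R_e=R_2$. So Theorems 5 and 6 hold for the secrecy capacity as well. By time sharing, they remain true when the primary pair must operate at a fixed fraction, less than one, of its largest achievable rate.

## 5. Conclusions

For the additive CIC-PCSI with a stochastic cognitive encoder, strong interference removes secrecy only when the transmitter's state is constant and the receiver's state is Gaussian. For a constant transmitter state and any other sub-Gaussian receiver state, the remaining secrecy decays exponentially in $a^2$, with the exponent (6). In that case encoder randomness is necessary for any secrecy once $a\ge2\beta$. We have not determined the decay for states that are not sub-Gaussian, nor the exact deterministic threshold within $[\beta,2\beta]$.

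## Appendix A. Proof of Lemma 1

We need a quantization estimate. For an integer $T\ge2$, let $X_T$ be $X$ rounded toward zero to the set $T^{-1}\mathbb Z\cap[-T,T]$. This set has $2T^2+1$ points, and $|X_T|\le|X|$.

**Lemma 3.** *For $N'=N$ and for $N'=aG$, with an absolute constant $C$,*
$$\big|I(X;X+N')-I(X_T;X_T+N')\big|\le C\,T^{-1/2}(1+\mathbb EX^2).$$

*Proof.* Write $I(X;X+N')=I(X_T;X+N')+I(X;X+N'|X_T)$. Both noises have a standard Gaussian component, so the last term is at most $\frac12\mathbb E\log(1+\operatorname{Var}(X|X_T))$. The event $|X|<T$ contributes at most $T^{-2}$ to this expectation. By $\frac12\log(1+x)\le\sqrt x$ and Cauchy–Schwarz, its complement contributes at most $(\Pr\{|X|\ge T\}\,\mathbb EX^2)^{1/2}\le\mathbb EX^2/T$.

Given $X$, couple the outputs $X+N'$ and $X_T+N'$ maximally. They differ with overall probability $\epsilon\le(1+\mathbb EX^2)/T$. Conditioning on whether they differ shows that the two conditional entropies of $X_T$ are within $h(\epsilon)+\epsilon\log(2T^2+1)$ of each other. Here $h(\epsilon)\le2\sqrt\epsilon$ is the binary entropy. ∎

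**Part (i).** Set $X_1=0$. Take a reliable constant-composition code for the channel $V\to Y$, with composition tending to $P_V$ and rate just below $I(V;Y)$. Generate $X$ from $V$ memorylessly. No randomness is needed if $V=X$. By concavity of mutual information,
$$I(W_2;Z^n)\le\sum_iI(V_i;Z_i)\le nI(V;Z)+o(n).$$
So the equivocation rate approaches at least $\Delta_a(V,X)$. To meet the power constraint, use this code in a fraction of the time just below $\min\{1,a^2P_2/\mathbb EX^2\}$, and stay silent otherwise.

**Parts (ii) and (iii).** Apply Fano's inequality at both receivers. Since $X_1^n$ is a function of $W_1$, and $S_2^n$ is independent of $(W_1,W_2,Y^n)$,
$$\begin{aligned}H(W_2|Y_1^n)&\le I(W_2;Y^n|W_1)-I(W_2;Z^n|W_1)+o(n)\\&=\sum_i\big[I(W_2;Y_i|U_i)-I(W_2;Z_i|U_i)\big]+o(n).\end{aligned}$$
On the right, $Y_i,Z_i$ are the outputs (3) at time $i$, and $U_i=(W_1,Y^{i-1},Z_{i+1}^n)$. The equality is the Csiszár sum identity [4]. All terms are finite because both noises have a Gaussian component.

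Applying the hypothesis of (ii) conditionally on $U_i$ proves (ii). For a deterministic encoder, $W_2$ can be replaced by the input at time $i$ in the $i$-th summand. Lemma 3 extends the hypothesis of (iii) to all inputs of finite variance, so every summand is nonpositive. ∎

## Appendix B. Proof of Theorem 2

**The case $a\ge2\beta$.** We use the bounds of Haussler and Opper [17], in the form given in [18, eqs. (12), (13)]. For a finitely supported input law $\mu$ and conditional output densities $p_x$, the mutual information $I$ satisfies
$$-\sum_x\mu(x)\log\sum_{x'}\mu(x')\int\sqrt{p_xp_{x'}}\ \le\ I\ \le\ -\sum_x\mu(x)\log\sum_{x'}\mu(x')e^{-D(p_x\|p_{x'})}.$$
For $Z$, the integral equals $\rho(x-x')$. For $Y$, the divergence equals $(x-x')^2/(2a^2)$. If $a\ge2\beta$, then $\rho(x)\le e^{-x^2/(8\beta^2)}\le e^{-x^2/(2a^2)}$. Hence $I(X;Y)\le I(X;Z)$, and Lemma 1(iii) applies.

**The case $a<\beta$.** Suppose $C_{\rm d}(a)=0$. By Lemma 1(i), $H(X|Z)\le H(X|Y)$ for every input on $\{0,x\}$. Put $J(r,s)=r\log\frac{r+s}r+s\log\frac{r+s}s$. If the prior odds of $0$ are $t$, then
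$$(1+t)H(X|Z)=\int J\big(tq(z),q(z-x)\big)\,dz,$$
and similarly for $Y$. By homogeneity, $\int_0^\infty J(tr,s)\,t^{-3/2}dt=c_0\sqrt{rs}$ with $0<c_0<\infty$. Integrating the entropy inequality against $(1+t)t^{-3/2}dt$ gives $\rho(x)\le e^{-x^2/(8a^2)}$ for every $x$. Thus $a\ge\beta$, a contradiction.

**Finiteness of $\beta$.** For $|z-x|\le1$ we have $q(z)\ge\phi_1(2)\Pr\{|S_2-x|\le1\}$ and $q(z-x)\ge\min_{[-1,1]}q>0$. So $\Pr\{|S_2-x|\le1\}\le C\rho(x)^2$. If $\beta<\infty$, this is at most $Ce^{-x^2/(4\beta^2)}$, and $S_2$ is sub-Gaussian.

Conversely, let $S_2$ be sub-Gaussian. Splitting the integral in (4) at $x/2$ gives $\rho(x)\le2\Pr\{|N|\ge|x|/2\}^{1/2}\le Ce^{-cx^2}$. This bounds the ratio in (4) for large $|x|$. For bounded $x$, apply Cauchy–Schwarz to $x=\int z\,(q(z-x)-q(z))\,dz$. This gives
$$x^2\le C\int\big(\sqrt{q(z-x)}-\sqrt{q(z)}\big)^2dz=2C(1-\rho(x))\le2C\log\frac1{\rho(x)}.\qquad∎$$

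## Appendix C. Proof of Theorem 3

Write $\zeta=u+i\omega$. Shifting $N$ changes neither $\Delta_a$ nor the zeros of $M$, so we assume $\mathbb EN=0$. In both cases we construct $(\mu,f)$ and apply Lemma 2.

### C.1. A zero off the imaginary axis

By reflection, assume $u>0$. Fix $t>2u+\sqrt2|\zeta|$ with $(t-u)^2<\theta$, which is possible because $\theta>e(\zeta)$. Put
$$\epsilon=e^{-a^2(t-u)^2/2},\qquad w=\phi_{1/\kappa},\qquad g_0(x)=e^{-\zeta x}\mathbf 1\{x>0\}.$$
Define the input density and its ripple by
$$\mu=(1-\epsilon)w+\epsilon u|g_0|,\qquad g=\epsilon u\,(g_0-w/\zeta).$$
Then $\int g=0$, and $|g|\le\mu$ once $\epsilon\le1/2$. Take $f=g/\mu$. The second moment of $\mu$ is bounded, so it is below $a^2P_2$ for large $a$.

*The primary receiver.* Since $M(\zeta)=0$,
$$(g_0*q)(z)=\mathbb E\big[e^{\zeta(N-z)}\mathbf 1\{N<z\}\big]=-\mathbb E\big[e^{\zeta(N-z)}\mathbf 1\{N\ge z\}\big].$$
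Use the first form for $z\le0$ and the second for $z>0$. By (5), $|(g_0*q)(z)|\le Ce^{-\kappa z^2}$. Also $(\mu*q)(z)\ge\frac12(w*q)(z)\ge ce^{-\kappa z^2}$. Therefore
$$\chi_Z=\int\frac{|g*q|^2}{\mu*q}\le C\epsilon^2.$$

*The cognitive receiver.* Let $y\in[ta^2,ta^2+1]$. The convolution of $e^{-\zeta x}$ with $\phi_{a^2}$ over the whole line is $e^{a^2\zeta^2/2-\zeta y}$. Its modulus is at least $ce^{-\gamma a^2}$, where $\gamma=ut+(\omega^2-u^2)/2$. By the choice of $t$,
$$\tfrac12t^2-2\gamma=\tfrac12(t-2u)^2-|\zeta|^2>0.\tag{7}$$
The half-line $x\le0$ contributes at most $\phi_{a^2}(y)/(t-u)$ to that convolution. Also $(w*\phi_{a^2})(y)\le C\phi_{a^2}(y)$. Both quantities are $O(e^{-a^2t^2/2})$, which is negligible by (7). Hence
$$|(g*\phi_{a^2})(y)|\ge c\,\epsilon e^{-\gamma a^2}.$$
On the other hand,
$$(\mu*\phi_{a^2})(y)\le Ce^{-a^2t^2/2}+\epsilon u\,e^{a^2(u^2/2-ut)}\le Ce^{-a^2t^2/2}.$$
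Integrating over this unit interval gives $\chi_Y\ge c\,\epsilon^2e^{a^2(t^2/2-2\gamma)}$. By (7) and Lemma 2, $\Delta_a\ge\epsilon^2\ge e^{-\theta a^2}$ for large $a$.

### C.2. A zero on the imaginary axis

Let $\zeta=i\omega$ have multiplicity $m$. Define $\Lambda$ by $\Lambda^{2m}=a\,e^{\omega^2a^2}$, and take
$$\mu=\mathcal N(0,\Lambda^2),\qquad f(x)=\tfrac12\big(e^{-i\omega x}-e^{-\omega^2\Lambda^2/2}\big).$$
Given $Y$, the input is Gaussian with variance below $a^2$. Thus $4\chi_Y\ge e^{-\omega^2a^2}-e^{-\omega^2\Lambda^2}$.

By Jensen's inequality and $\mathbb EN=0$, the density of $Z$ is at least $e^{-\mathbb EN^2/(2\Lambda^2)}\phi_{\Lambda^2}\ge\frac12\phi_{\Lambda^2}$ for large $a$. Let $N'$ be an independent copy of $N$. Then
$$\begin{aligned}4\chi_Z&\le2\int\frac{\big|\mathbb E[e^{i\omega N}\phi_{\Lambda^2}(z-N)]\big|^2}{\phi_{\Lambda^2}(z)}\,dz=2\,\mathbb E\big[e^{i\omega(N-N')}e^{NN'/\Lambda^2}\big]\\&=2\sum_{j\ge m}\frac{|M^{(j)}(i\omega)|^2}{j!\,\Lambda^{2j}}\le C\Lambda^{-2m}.\end{aligned}$$
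The expansion and the last bound follow from $\mathbb Ee^{\kappa|NN'|}<\infty$. Lemma 2 gives $\Delta_a\ge ce^{-\omega^2a^2}$ for large $a$. After multiplication by $a^2P_2/\Lambda^2$, this is at least $e^{-(1+1/m)\omega^2a^2}$ for large $a$. ∎

## Appendix D. Proof of Theorem 4

Step I proves a $\chi^2$ version of the theorem. Step II transfers it to mutual information. In Step I we invert the noise $N$ by a Laplace contour integral, a device also used in density deconvolution [19].

### D.1. Step I: the $\chi^2$ inequality

**Lemma 4.** *Let $0<\theta<E^\star$. For all sufficiently large $a$, every finitely supported $\mu$ and every real $f$ with $|f|\le1$ satisfy*
$$\chi_Y(\mu,f)-\chi_Z(\mu,f)\le e^{-\theta a^2}(1+\mathbb EX^2).$$

*Proof.* Fix $\theta'\in(\theta,E^\star)$, and put $D=1+\mathbb EX^2$. All constants, and the meaning of "large $a$", are independent of $\mu$ and $f$.

**(a) A variance identity.** Define
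$$F=\mathbb E[f(X)|Z],\qquad f_Z(X)=\mathbb E[F|X],\qquad\sigma^2(X)=\operatorname{Var}(F|X),\qquad\Sigma=\mathbb E\sigma^2(X),$$
$$\varphi(Y)=\mathbb E[f(X)|Y],\qquad f_Y(X)=\mathbb E[\varphi(Y)|X],\qquad\Sigma'=\mathbb E\operatorname{Var}(\varphi(Y)|X).$$
Let $d=f-f_Z$. Then $\mathbb Ed(X)=0$, $|d|\le2$ and $\sigma\le1$. In $L^2(\mu)$ we have $\chi_Z=\langle f,f_Z\rangle=\Sigma+\|f_Z\|^2$, and similarly for $Y$. Expanding gives
$$\chi_Y-\chi_Z=2\langle d,f_Y\rangle-\Sigma-\Sigma'-\|f_Y-f_Z\|^2.\tag{8}$$

Put $\tau=a^2-a$. Write $Y=\tilde Y+\sqrt a\,G_2$ and $\tilde Y=X+\sqrt\tau\,G_1$, with independent standard Gaussians $G_1,G_2$. Define
$$p(y)=\mathbb E\phi_\tau(y-X),\qquad Q(y)=\mathbb E\big[d(X)\mathbf 1\{\tilde Y\le y\}\big],\qquad\psi(y)=\mathbb E\varphi(y+\sqrt a\,G_2).$$
Since $\psi'(y)=a^{-1/2}\,\mathbb E[G_2\,\varphi(y+\sqrt a\,G_2)]$, we have
$$|\psi'|\le1,\qquad\int p\,\psi'^2\le a^{-1}\,\mathbb E\operatorname{Var}(\varphi(Y)|\tilde Y)\le\Sigma'/a.\tag{9}$$
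Because $d$ has mean zero, $|Q(y)|\le2\Pr\{|\tilde Y|\ge|y|\}\le2\tau D/y^2$. Integration by parts gives
$$\langle d,f_Y\rangle=\mathbb E[d(X)\psi(\tilde Y)]=-\int\psi'Q.\tag{10}$$
It remains to control $Q$ by $\Sigma$, up to an exponentially small error.

**(b) A contour decomposition of $Q$.** Let
$$\hat d(s)=\mathbb E[d(X)e^{sX}],\qquad\alpha(x,s)=\mathbb E\big[(F-f_Z(x))e^{sN}\mid X=x\big].$$
Subtracting $1$ from $e^{sN}$ and using Cauchy–Schwarz gives $|\alpha(x,s)|\le C|s|\sigma(x)$ for $s$ in any fixed compact set. Since $F=\mathbb E[f(X)|Z]$,
$$\mathbb E[e^{sX}\alpha(X,s)]=\mathbb E[d(X)e^{sZ}]=\hat d(s)M(s).$$
Define
$$H_x(v,s)=e^{\tau s^2/2-sv}\,\frac{\alpha(x,s)}{sM(s)}.$$
Each $H_x(v,\cdot)$ is meromorphic, with poles only at zeros of $M$. The average
$$\mathbb E\,H_X(y-X,s)=e^{\tau s^2/2-sy}\,\hat d(s)/s\tag{11}$$
is entire. By Fourier inversion, $-2\pi i\,Q(y)$ is the integral of (11) up the imaginary axis.

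Fix $L\ge1$ with $L^2>4E^\star$ such that $M$ has no zero on the boundary of the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le L$. Let $\mathcal Z$ be the finite set of zeros inside it. For $\xi\in[-L,L]$, let $\Gamma_\xi$ be the polygonal path
$$-iL\ \to\ \xi-iL\ \to\ \xi+iL\ \to\ iL.$$
Truncating the inversion integral to $\Gamma_0$ costs at most $Ce^{-\tau L^2/2}$. Since (11) is entire, we may then replace $\Gamma_0$ by $\Gamma_{-L}$. We now move the contour separately for each value $x$ of $X$, writing $v=y-x$.

Let $\xi_0$ be the point of $[-L,L]$ nearest to $v/\tau$. If $\xi_0$ is at distance at least $\tau^{-1/2}$ from the real part of every zero in $\mathcal Z$, put $\xi=\xi_0$. Otherwise, for large $\tau$, it is close to exactly one such real part $u$, and $\xi_0=v/\tau$. In that case put $\xi=u+\tau^{-1/2}$ if $\xi_0>u$, and $\xi=u-\tau^{-1/2}$ if $\xi_0\le u$. In all cases,
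$$\tau\xi^2/2-\xi v\le\tfrac12-\tau\xi_0^2/2.\tag{12}$$
Moving from $\Gamma_{-L}$ to $\Gamma_\xi$ crosses exactly those $\zeta\in\mathcal Z$ with $\tau\operatorname{Re}\zeta<v$.

By (12) and convexity, $|e^{\tau s^2/2-sv}|\le e^{1/2-\tau L^2/2}$ on the horizontal parts of $\Gamma_\xi$. These parts contribute at most $Ce^{-\tau L^2/2}$.

On the vertical part, $|1/M|\le C\tau^C$. Moreover $|1/M|\le C$ near the real axis, because $M$ has no real zero. Hence
$$\int_{-L}^Le^{-\tau\eta^2/2}\,|M(\xi+i\eta)|^{-1}d\eta\le C\tau^{-1/2}.$$
By (12), the vertical part contributes at most $C\sigma(x)\phi_\tau(v)+Ce^{-\tau L^2/2}$.

Averaging over $X$, and using also $|Q(y)|\le2\tau D/y^2$, we obtain $|Q|\le Q_1+Q_2$, where
$$Q_1(y)=C\,\mathbb E[\sigma(X)\phi_\tau(y-X)]+\sum_{\zeta\in\mathcal Z}|R_\zeta(y)|,\qquad Q_2(y)=\min\{Ce^{-\tau L^2/2},\,2\tau D/y^2\},$$
$$R_\zeta(y)=\mathbb E\Big[\mathbf 1\{y-X>\tau\operatorname{Re}\zeta\}\operatorname*{Res}_{s=\zeta}H_X(y-X,s)\Big].$$
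Direct integration and Cauchy–Schwarz give, respectively,
$$\int Q_2\le C\sqrt\tau\,De^{-\tau L^2/4},\qquad\int\frac{\big(\mathbb E[\sigma(X)\phi_\tau(y-X)]\big)^2}{p(y)}\,dy\le\Sigma.\tag{13}$$
In (c)–(e) we show that every $\zeta\in\mathcal Z$ satisfies
$$\int|R_\zeta|^2/p\le3\Sigma+C\tau^CDe^{-\theta'\tau}.\tag{14}$$

**(c) Two bounds on a residue term.** Let $\zeta=u+i\omega$ have multiplicity $m$. Cauchy's formula on the circle $|s-\zeta|=1/\tau$ gives
$$\operatorname*{Res}_{s=\zeta}H_x(v,s)=e^{\tau\zeta^2/2-\zeta v}\,\Pi_x(v).\tag{15}$$
Here $\Pi_x$ is a polynomial of degree less than $m$, with coefficients bounded by $C\tau^m\sigma(x)$. We also claim that
$$|R_\zeta(y)|\le C\tau^me^{-\tau\omega^2/2}\,p(y).\tag{16}$$

Put $y_0=y-\tau u$. Then $R_\zeta(y)$ is the residue at $\zeta$ of $e^{\tau s^2/2-sy}A(s)/(sM(s))$, where
$$A(s)=\mathbb E\big[\mathbf 1\{X<y_0\}(F-f_Z(X))e^{sZ}\big].$$
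Replacing $f_Z$ by $f$ changes $A$ by $M$ times an entire function, so the residue is unchanged. Also $\mathbb E[\mathbf 1\{Z<y_0\}(F-f(X))e^{sZ}]=0$. We may therefore replace $A$ by
$$\tilde A(s)=\mathbb E\big[(\mathbf 1\{X<y_0\}-\mathbf 1\{Z<y_0\})(F-f(X))e^{sZ}\big].$$
The indicators differ only if $y_0$ lies between $X$ and $Z$. In that case $|X-y_0|\le|N|$ and $|Z-y_0|\le|N|$. By (5), for $s$ in the square,
$$|\tilde A(s)e^{-sy_0}|\le C\,\mathbb Ee^{-\kappa(X-y_0)^2}.$$
Cauchy's formula on the same circle now gives
$$|R_\zeta(y)|\le C\tau^{m-1}e^{-\tau(u^2+\omega^2)/2}\,\mathbb Ee^{-\kappa(X-y_0)^2}.$$
For $\tau\ge1/\kappa$, expanding the square in the Gaussian exponent gives
$$\phi_\tau(y-x)\ge c\,\tau^{-1/2}e^{-\tau u^2/2}e^{-\kappa(x-y_0)^2}.$$
The last two bounds prove (16).

**(d) Zeros with $u\ne0$.** Since (11) is entire, the residues average to zero over $X$. So for $u<0$ we may replace the event in $R_\zeta$ by its complement, at the cost of a sign. For either sign of $u$, (15) then gives $|R_\zeta(y)|\le\mathbb E[\sigma(X)k(y-X)]$, where
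$$k(v)=C\tau^m|v|^m\,e^{\tau(u^2-\omega^2)/2-|u||v|}\,\mathbf 1\{|v|\ge\tau|u|\}.$$
Fix $t$ with $|u|<t<2|u|+\sqrt2|\zeta|$. Split $k=k_1+k_2$ according as $|v|\le t\tau$ or $|v|>t\tau$, and put $B_j(y)=\mathbb E[\sigma(X)k_j(y-X)]$.

For $|v|=\lambda\tau$ with $|u|\le\lambda\le t$,
$$k(v)^2/\phi_\tau(v)\le C\tau^C\exp\Big(\tau\big[\tfrac12(\lambda-2|u|)^2-|\zeta|^2\big]\Big).$$
The bracket is negative on this compact range. So $\int k_1^2/\phi_\tau\le1$ for large $\tau$, and Cauchy–Schwarz gives $\int B_1^2/p\le\Sigma$. For the other part,
$$\int B_2\le\sqrt\Sigma\int k_2\le C\tau^C\sqrt\Sigma\;e^{-\tau(|u|t+(\omega^2-u^2)/2)}.$$
Let $B_0$ be the right side of (16). Then $|R_\zeta|\le B_1+\min\{B_0,B_2\}$, so $|R_\zeta|^2\le2B_1^2+2B_0B_2$. Therefore
$$\begin{aligned}\int|R_\zeta|^2/p&\le2\Sigma+C\tau^C\sqrt\Sigma\,e^{-\tau(|u|t+\omega^2-u^2/2)}\\&\le3\Sigma+C\tau^Ce^{-\tau(2|u|t+2\omega^2-u^2)}.\end{aligned}$$
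As $t\uparrow2|u|+\sqrt2|\zeta|$, the last exponent tends to $(\sqrt2|\zeta|+|u|)^2=e(\zeta)>\theta'$. A suitable $t$ gives (14).

**(e) Zeros with $u=0$.** Now $|R_\zeta|=e^{-\tau\omega^2/2}|r|$, where
$$r(y)=\mathbb E[\mathbf 1\{X<y\}\Pi_X(y-X)].$$
By (16), $|r|\le C\tau^mp$. Hence, for $\Lambda\ge1$,
$$\int_{|y|\ge\Lambda}|r|\le C\tau^CD\Lambda^{-2}.\tag{17}$$
On $[0,2\Lambda]$, write $r=\Pi-r_1$, where
$$\Pi(y)=\mathbb E[\mathbf 1\{X\le2\Lambda\}\Pi_X(y-X)],\qquad r_1(y)=\mathbb E[\mathbf 1\{y\le X\le2\Lambda\}\Pi_X(y-X)].$$
The coefficient bound in (15) gives
$$\int_0^{2\Lambda}|r_1|\le C\tau^m\Lambda^{m-1}\,\mathbb E[\sigma(X)|X|]\le C\tau^m\Lambda^{m-1}\sqrt{\Sigma D}.$$
The polynomial $\Pi$ has degree less than $m$. By scaling and the equivalence of norms on such polynomials,
$$\int_0^\Lambda|\Pi|\le C\int_\Lambda^{2\Lambda}|\Pi|\le C\int_\Lambda^{2\Lambda}(|r|+|r_1|).$$
On $[-2\Lambda,0]$, argue in the same way, splitting $\{X<y\}$ into $\{X<-2\Lambda\}$ and $\{-2\Lambda\le X<y\}$. Together with (17), this gives
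$$\int|r|\le C\tau^C\big(\Lambda^{m-1}\sqrt{\Sigma D}+D\Lambda^{-2}\big).$$
Using $|r|\le C\tau^mp$ once more,
$$\int|R_\zeta|^2/p\le C\tau^me^{-\tau\omega^2}\int|r|\le\Sigma+C\tau^CD\big(e^{-2\tau\omega^2}\Lambda^{2m-2}+e^{-\tau\omega^2}\Lambda^{-2}\big).$$
Take $\Lambda=e^{\tau\omega^2/(2m)}$. Both terms in the parentheses then equal $e^{-\tau(1+1/m)\omega^2}=e^{-\tau e(\zeta)}$, which gives (14).

**(f) Combining the bounds.** By (9) and (10),
$$2\langle d,f_Y\rangle\le\Sigma'+\frac1a\int\frac{Q_1^2}p+2\int Q_2.$$
Insert this in (8), and use (13), (14) and $L^2>4E^\star$:
$$\chi_Y-\chi_Z\le(C/a-1)\,\Sigma+C\tau^CDe^{-\theta'\tau}.$$
For large $a$, the first term is nonpositive and the second is at most $De^{-\theta a^2}$. ∎

### D.2. Step II: from $\chi^2$ to mutual information

Fix $\theta_1\in(\theta,E^\star)$, put $\delta=e^{-\theta_1a^2}$, and use Lemma 4 with $\theta_1$.

**Binary $V$ and finitely supported $X$.** Let $V\in\{0,1\}$ with $\Pr\{V=1\}=\nu\in(0,1)$. Let $\mu_0,\mu_1$ be the conditional laws of $X$. For $0<t<1$, put
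$$\mu_t=(1-t)\mu_0+t\mu_1,\qquad f_t=t(1-t)\frac{\mu_1-\mu_0}{\mu_t},\qquad K(t)=\min\{t,\nu\}\,(1-\max\{t,\nu\}).$$
If $p_t$ is an output density under $\mu_t$, the second derivative of $p_t\log p_t$ in $t$ is $(p_1-p_0)^2/p_t$. Taylor's formula therefore gives
$$\Delta_a(V,X)=\int_0^1K(t)\,\frac{\chi_Y(\mu_t,f_t)-\chi_Z(\mu_t,f_t)}{t^2(1-t)^2}\,dt.$$
Under $\mu_t$, the function $f_t$ has mean zero and takes values in $[-t,1-t]$. So $\chi_Y(\mu_t,f_t)\le t(1-t)$. Since $K(t)\le t(1-t)$, the integrand is at most $1$.

Also $K(t)\mu_t\le t(1-t)\mu_\nu$ as measures. By Lemma 4, the integrand is at most $\delta(1+\mathbb EX^2)/(t(1-t))$. Use this bound on $[\delta,1-\delta]$, and the bound $1$ elsewhere. We obtain
$$\Delta_a(V,X)\le Ca^2\delta\,(1+\mathbb EX^2).\tag{18}$$

**General pairs.** Let $\Psi(\mu)=I(X;Y)-I(X;Z)$ for $X\sim\mu$, so that
$$\Delta_a(V,X)=\Psi(P_X)-\mathbb E\,\Psi(P_{X|V}).$$
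Take $T=\lceil\delta^{-2}\rceil$. By Lemma 3, replacing $X$ by $X_T$ changes $\Delta_a$ by at most $C\delta(1+\mathbb EX^2)$. By Carathéodory's theorem, we may then replace $V$ by a variable with at most $2T^2+2$ values, keeping $P_{X_T}$ and $\mathbb E\,\Psi(P_{X_T|V})$ unchanged.

Write this variable as a string $V_1,\dots,V_J$ of $J=O(a^2)$ bits. By the chain rule,
$$\Delta_a(V,X_T)=\sum_{j=1}^J\big[I(V_j;Y|V^{j-1})-I(V_j;Z|V^{j-1})\big],$$
where $Y,Z$ are now the outputs for the input $X_T$. Apply (18) conditionally on $V^{j-1}$ in each summand, and use $\mathbb EX_T^2\le\mathbb EX^2$. For the original pair, this gives
$$\Delta_a(V,X)\le Ca^4\delta\,(1+\mathbb EX^2)\le e^{-\theta a^2}(1+\mathbb EX^2)$$
for all large $a$. ∎
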